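\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,xcolor,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{How Much Can a Greedy Audit Overpay?\\A Short Proof of the Harmonic Bound\\for Reviewer Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team that picks one of $K$ review procedures may have to pay for both reviews and answer keys to prove that its pick is nearly the best on a batch. Bui and Mai showed that, from the completed record, such a certificate can be built in polynomial time for at most $H_{2(K-1)}$ times the minimum price. Since one purchase can raise the value of another, their proof passes to an auxiliary submodular covering problem and then runs a charging argument. We give a proof that needs neither. The algorithm works with the rivals' actual leads. At every step, the pieces of a cheapest certificate have gains that add up to at least the remaining deficit, and this alone bounds the step's price by entries of one fixed sorted list. The approximation bound takes two paragraphs. We also prove the other clauses of their theorem: the greedy step by sorting, the exact algorithm for fixed $K$, and the matching hardness bound. The only result we import is the inapproximability of set cover, which is used for the hardness clause alone.
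\end{abstract}

\section{Introduction}
An analyst answered three of four questions correctly, and a reviewer answered one. Yet the evidence on file leaves open the possibility that the reviewer is two answers ahead. The team can remove both units of that possible lead by buying a key and a review together for 12. It can also remove one unit with a review priced at 5, and another with a review priced at 9. A team that always takes the lowest price per unit pays 5 and then 9, for a total of 14. How much worse can this rule be when there are many questions and many reviewers?

The example suggests the answer. While two units remain, the offer of 12 is available at 6 per unit. When one unit remains, it is available at 12 per unit. The greedy team therefore pays at most $6+12$, whatever else is for sale. These two numbers were known before the first purchase: they come from dividing the price of the best offer by two and by one.

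Bui and Mai \cite[Theorem~4]{buimai} proved the general guarantee. With $K$ procedures, the overpayment can be held to a factor $H_{2(K-1)}$, where $H_m=1+\frac12+\dots+\frac1m$, and no polynomial-time algorithm improves its leading term unless P equals NP. The obstacle they identify is that a review may be useless until its key is bought, so purchases lack diminishing returns. Their proof, the only one we know of, restores that property in four stages. It defines a pessimistic utility on virtual actions and shows that the virtual and real optima agree. It then proves that the utility is submodular. Finally it follows Wolsey \cite{wolsey} in dividing the residual among the optimal actions, showing that each share decreases over time, and charging the decrements.

We show that diminishing returns need not be restored. Our proof never compares the value of a purchase at two different times. It combines one inequality about the current evidence, Equation~\eqref{eq:cover}, with a list of quotients like 12 and 6 above, a device we owe to Slav\'ik's work on partial cover \cite{slavik}. This replaces all four stages (Section~\ref{sec:bound}). For the remaining clauses we keep the ideas of Bui and Mai and give compact, complete arguments (Sections~\ref{sec:step} and~\ref{sec:exact}).

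\section{Setting and terminology}\label{sec:setting}
The record is a grid with one row per item, in which some entries are covered and can be uncovered for a price. An evaluator who knows every entry wants to uncover a cheap set that would convince someone who does not. The model is that of \cite{buimai}, and Table~\ref{tab:terms} summarizes our vocabulary.

\paragraph{Model.}
There are $N$ items and $K\ge2$ procedures, numbered $0,\dots,K-1$. Item $t$ has $K+1$ \emph{fields}: a key $y_t$ and an answer $x_{tj}$ from each procedure $j$. They take values in a listed finite set with at least two elements, and an answer scores one if it equals the key and zero otherwise. An answer may also be malformed, which we treat as an extra value that matches no key. Allowing this value for hidden answers creates no new scores, since a hidden answer can already be wrong under any key.

Some fields are known at the start. Each of the others has a positive price, and $c(S)$ denotes the total price of a set $S$ of them. The input includes the \emph{completed record}, which gives the true value of every field. After $S$ is bought, a \emph{completion} is any assignment that agrees with the record on $S$ and on the fields known at the start. Given an integer tolerance $h\ge0$, the set $S$ \emph{certifies} procedure $i$ if no completion puts another procedure more than $h$ correct answers ahead of $i$. Thus $i$ is \emph{certifiable} exactly when it is within $h$ of the best on the completed record. Write $C_i$ for the least price of a certificate for $i$, and $C^*$ for the minimum of $C_i$ over certifiable procedures.

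\begin{table}[htbp]
\centering\small
\caption{Vocabulary for a fixed proposed choice $i$.}
\label{tab:terms}
\begin{tabular}{lp{115mm}}\toprule
Term & Meaning\\ \midrule
Rival & A procedure $j\ne i$.\\
Deficit & The amount by which a rival's largest possible lead exceeds $h$, summed over the rivals for which it does.\\
Bundle & A set of priced fields on a single item, possibly empty.\\
Gain & The fall in the deficit if a bundle is bought now.\\
Unit price & Price divided by gain, for a bundle of positive gain.\\ \bottomrule
\end{tabular}
\end{table}

\paragraph{The deficit.}
Fix $i$. For each item $t$ and rival $j$, let
\[
 u_{tj}(S)=\max\big[\one\{x_{tj}=y_t\}-\one\{x_{ti}=y_t\}\big]\in\{-1,0,1\},
\]
where the maximum is over completions. This number cannot rise as $S$ grows, and it depends on $S$ only through which of $y_t$, $x_{ti}$ and $x_{tj}$ have been bought. It can be computed by trying the values of these three fields. Items are completed independently, so the largest possible lead of $j$ is $\sum_t u_{tj}(S)$. With $[z]_+=\max\{z,0\}$, put
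\[
 r_j(S)=\Big[\sum_t u_{tj}(S)-h\Big]_+,\qquad
 D(S)=\sum_{j\ne i}r_j(S),\qquad \Delta_i=D(\varnothing).
\]
Then $S$ certifies $i$ if and only if the deficit $D(S)$ is zero. Each $r_j(S)$ is at most $N$, so $\Delta_i\le N(K-1)$.

\paragraph{The gain of a bundle.}
Suppose $S$ has been bought. Adding a bundle $B$ on item $t$ lowers the largest lead of $j$ by $w_{tj}(B)=u_{tj}(S)-u_{tj}(S\cup B)\in\{0,1,2\}$. Its gain is therefore
\begin{equation}\label{eq:gain}
 g(B)=D(S)-D(S\cup B)=\sum_{j\ne i}\min\{r_j(S),\,w_{tj}(B)\}.
\end{equation}
Both $w$ and $g$ refer to the current $S$. By Equation~\eqref{eq:gain}, every gain is an integer between zero and
\[
 d=\min\{\Delta_i,\,2(K-1)\}.
\]

\paragraph{A worked example.}
Here is the record behind the introduction, with the analyst as the proposed choice, the analyst's answers known and $h=0$. On items 1 to~3 the key is A, the analyst says A and the reviewer says B. The key and review of item~1 cost 10 and 2. The keys of items 2 and~3 are known, and their reviews cost 5 and 9. Item~4 is fully known, and only the reviewer is right on it. The four initial values of $u$ are $1,0,0,1$, so the deficit is two. The review of item~1 has gain zero before its key is bought and gain one afterwards. Gains can therefore increase, and the proof below allows them to.

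\section{Certificates from one sorted list}\label{sec:main}
The evaluator follows the rule used by the team in the introduction. Fix a certifiable $i$ and start from $S=\varnothing$.
\begin{quote}
\emph{While $D(S)>0$, add to $S$ a bundle of least unit price.}
\end{quote}
Such a bundle contains no field already bought, since dropping that field would lower its price and keep its gain. The following theorem contains every clause of \cite[Theorem~4]{buimai}.

\begin{theorem}[Bui and Mai]\label{th:main}
The following hold for all $N$, all $K\ge2$ and all positive prices.
\begin{enumerate}
\item[(a)] Let $i$ be certifiable. If $\Delta_i=0$, nothing needs to be bought. Otherwise the greedy rule certifies $i$ at a price of at most $H_{\min\{\Delta_i,2(K-1)\}}\,C_i$. The cheapest of these certificates over all $i$ costs at most $H_{2(K-1)}\,C^*$.
\item[(b)] The rule runs in polynomial time. One step needs at most four patterns of the shared fields $y_t,x_{ti}$ on each item, and one sort of at most $K-1$ gain-to-price ratios for each pattern.
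\item[(c)] If $K$ is fixed, dynamic programming finds a cheapest certificate in time polynomial in $N$.
\item[(d)] If $K$ varies with the input, then for each fixed $0<\delta<1$ it is NP-hard to approximate $C^*$ within $(1-\delta)\ln(K-1)$. This remains true when all answers are binary and known at the start.
\end{enumerate}
\end{theorem}

\subsection{What the greedy rule pays}\label{sec:bound}
A cheapest certificate splits into one bundle per item, and those bundles remain on offer throughout the run. The larger the deficit, the more gain they must offer, and the lower the unit price the rule can obtain.

\begin{proof}[Proof of (a)]
Assume $\Delta_i>0$, since otherwise the empty set is a certificate. Let $O$ be a cheapest certificate for $i$, and let $O_t$ be its part on item $t$. Whatever set $S$ has been bought, $S\cup O$ is a certificate, so $\sum_t w_{tj}(O_t)\ge r_j(S)$ for every rival $j$. This stays true when each term is capped at $r_j(S)$: either no term changes, or one term alone reaches the cap. Summing over rivals and using Equation~\eqref{eq:gain} gives
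\begin{equation}\label{eq:cover}
 \sum_t g(O_t)\ \ge\ D(S).
\end{equation}
In particular, some bundle has positive gain whenever $D(S)>0$, and the rule reaches a certificate within $\Delta_i$ steps.

List the quotients $c(O_t)/k$, for $1\le t\le N$ and $1\le k\le d$, with repetitions, as $q_1\ge q_2\ge\dots\ge q_{Nd}$. Their sum is $H_d\,C_i$. Consider a step that lowers the deficit from $D$ to $D'$ at unit price $p$. By the greedy choice,
\[
 p\ \le\ \frac{c(O_t)}{g(O_t)}\ \le\ \frac{c(O_t)}{k}
 \qquad\text{whenever }1\le k\le g(O_t).
\]
All these pairs $(t,k)$ index entries of the list, because $g(O_t)\le d$, and by Equation~\eqref{eq:cover} there are at least $D$ of them. Hence $p\le q_D$, and the step costs
\[
 (D-D')\,p\ \le\ q_{D'+1}+\dots+q_D.
\]
Different steps use disjoint ranges of indices, so the total price is at most $H_d\,C_i$. Taking a procedure with $C_i=C^*$ gives the last claim.
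\end{proof}

In the worked example, $O$ consists of the key and review of item~1, and the list is $12,6,0,\dots,0$. The two steps cost $5\le q_2$ and $9\le q_1$.

\subsection{Finding the next bundle}\label{sec:step}
An item can have $2^{K+1}$ bundles, but few need to be inspected. Once the shared fields are settled, each rival's answer can be judged on its own.

\begin{proof}[Proof of (b)]
For each item $t$, consider the at most four patterns $P\subseteq\{y_t,x_{ti}\}$ of priced fields. For each rival $j$ whose answer $x_{tj}$ has a price $c_j$, let $g_j=g(P\cup\{x_{tj}\})-g(P)$. That answer affects only summand $j$ of Equation~\eqref{eq:gain}, so adding the answers of a set $T$ of rivals to $P$ gives gain $g(P)+\sum_{j\in T}g_j$. Sort these rivals by decreasing $g_j/c_j$ and try every prefix as $T$, including the empty one.

To see that this finds a best bundle, let $p$ be the least unit price. Every bundle satisfies $c(B)-p\,g(B)\ge0$, and the best bundles are the nonempty ones with equality. Take a best bundle with as many fields as possible, and let $P$ and $T$ describe it. Removing the answer of $j\in T$ cannot make $c-pg$ negative, so $c_j\le p\,g_j$. Adding the answer of $j\notin T$ must make it positive, so $c_j>p\,g_j$. Thus $T=\{j:g_j/c_j\ge1/p\}$, which is a prefix. Each of the at most $K$ runs has at most $N(K-1)$ steps, so the total time is polynomial.
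\end{proof}

\subsection{Can the minimum price be computed exactly?}\label{sec:exact}
With few rivals, the evaluator can tabulate every combination of reductions it might need. With many, each rival can stand for an element of a set-cover instance.

\begin{proof}[Proof of (c)]
Fix $i$ and take the vectors $w_t(B)=(w_{tj}(B))_{j\ne i}$ at $S=\varnothing$. For $v\in\{0,\dots,N\}^{K-1}$, let $V_t(v)$ be the least price of fields on items $1,\dots,t$ that lower the largest lead of each rival $j$ by at least $v_j$. Then $V_0(0)=0$ and $V_0(v)=\infty$ for $v\ne0$. Conditioning on the bundle $B$ bought on item $t$ gives
\[
 V_t(v)=\min_B\big\{c(B)+V_{t-1}\big([v-w_t(B)]_+\big)\big\},
\]
with the positive part taken in each coordinate. The value of $V_N$ at $(r_j(\varnothing))_{j\ne i}$ is $C_i$, and the minimizing bundles form a certificate. Filling the table takes $O(K2^KN(N+1)^{K-1})$ operations. Repeat for each certifiable $i$.
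\end{proof}

For the last part we use the theorem of Dinur and Steurer \cite[Corollary~1.5]{ds}: for each fixed $0<\delta<1$, approximating unweighted set cover within $(1-\delta)\ln n$ is NP-hard, where $n$ is the size of the instance. The number $\nu$ of elements is at most $n$, so the same holds for the factor $(1-\delta)\ln\nu$.

\begin{proof}[Proof of (d)]
Take a family of sets covering $\{1,\dots,\nu\}$, and let $f$ be the largest number of sets that contain one element. Add copies of singletons until every element lies in exactly $f$ sets. The optimum does not change, since an added singleton in a cover can be exchanged for an original set containing it.

Let $K=\nu+1$ and $h=f-1$. Each set becomes an item with a hidden key A of price one. All answers are known: procedure~0 always says A, and procedure $j\ge1$ says B on the sets containing $j$ and A elsewhere. On the completed record each $j\ge1$ trails procedure~0 by $f>h$, so only procedure~0 is certifiable. If keys are bought for $k$ of the sets containing $j$, the largest lead of $j$ over procedure~0 is $(f-k)-k$. This is at most $h$ exactly when $k\ge1$. Certificates are therefore exactly the set covers, with price equal to size, and $\nu=K-1$.
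\end{proof}

\section{Related work}
Two lines of research meet in this proof. One defines what it means to justify a choice from partial evidence. The other studies how much a greedy rule can lose on a covering problem.

\paragraph{Certificates on a fixed batch.}
Kuboyama \cite{kuboyama} writes the smallest label certificate as a covering program when all predictions are known, and rounds its linear relaxation with a loss of at most $K-1$ labels. The model with priced reviews and Theorem~\ref{th:main} are due to Bui and Mai \cite{buimai}. So are the ideas of buying bundles, sorting within four patterns, tabulating reduction vectors and representing elements by rivals. Our rule differs from theirs in valuing a bundle by its actual gain. Our reduction equalizes frequencies and uses the tolerance, where theirs pads each rival's score with revealed items.

\paragraph{Greedy covering.}
Chv\'atal \cite{chvatal} proved the harmonic bound for weighted set cover, and Wolsey \cite{wolsey} extended it to integer submodular cover. Slav\'ik \cite{slavik} showed that the classical bound also holds for partial covers. We recall the sorted list of quotients from that analysis and claim no novelty for it. Du et al.\ \cite{du} showed, for other problems, that greedy analyses can survive without a submodular potential. Our contribution is to observe that the actual certificate deficit satisfies Equation~\eqref{eq:cover}, and that the list needs nothing further beyond bounded integer gains. In part~(b), replacing a ratio by the difference $c-pg$ is the standard device of fractional programming \cite{dinkelbach}.

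\section{Scope and implications}
The guarantee concerns an evaluator who can read the completed record. It gives no bound for an auditor who must pay before seeing a value, and \cite{buimai} shows that such an auditor can be forced to spend far more.

Part~(a) uses only two facts about gains: they are integers between zero and $d$, and they satisfy Equation~\eqref{eq:cover}. Both also hold for the credit-based rule of Bui and Mai, so the short proof covers their algorithm unchanged (Appendix~\ref{app:credit}).

The instances in part~(d) begin with no key revealed, so the hardness also applies to counting keys in an audit that starts from the answers alone. To obtain hard instances with $h=0$ instead, append $f-1$ fully known items on which only procedure~0 is right. Every rival's lead then falls by $f-1$, and the certificates are the same.

\section{Conclusion}
Reviews and keys can complement each other, but the harmonic guarantee does not require removing that effect. Whatever has been bought, the bundles of a cheapest certificate still offer enough gain to cover the deficit. Dividing their prices by $1,\dots,d$ gives a list that pays for every greedy step and sums to $H_d$ times the optimum.

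\appendix
\section{The same list for the credit-based rule}\label{app:credit}
A reader who has implemented the algorithm of \cite{buimai} may want the short proof for that version. Theorem~\ref{th:main} does not depend on this appendix.

Take all reductions $w_{tj}$ at $S=\varnothing$. That algorithm stores a credit $M_{tj}$, the largest $w_{tj}(B)$ among the bundles selected on item $t$, or zero if there are none. Its deficit is $\sum_{j\ne i}\rho_j$, where $\rho_j=[r_j(\varnothing)-\sum_t M_{tj}]_+$. Actual reductions are at least the credits, so a zero deficit gives a certificate. Selecting $B$ on item $t$ lowers this deficit by $\sum_{j\ne i}\min\{\rho_j,[w_{tj}(B)-M_{tj}]_+\}$, an integer between zero and $d$. For a cheapest certificate $O$,
\[
 \sum_t\big[w_{tj}(O_t)-M_{tj}\big]_+\ \ge\
 \Big[\sum_t w_{tj}(O_t)-\sum_t M_{tj}\Big]_+\ \ge\ \rho_j.
\]
Capping the terms at $\rho_j$ and summing over rivals gives Equation~\eqref{eq:cover} for these gains. The second paragraph of the proof of part~(a) then applies word for word.

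\begin{thebibliography}{9}
\bibitem{buimai} T.~V. Bui and T.~Mai. Who should verify? Reviewer selection with partial information and outcome audits. arXiv:2611.26770, 2026.
\bibitem{chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3):233--235, 1979.
\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.
\bibitem{ds} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{Proceedings of STOC}, pages 624--633, 2014. Numbering follows arXiv:1305.1979.
\bibitem{du} D.-Z. Du, R.~L. Graham, P.~M. Pardalos, P.-J. Wan, W.~Wu and W.~Zhao. Analysis of greedy approximations with nonsubmodular potential functions. In \emph{Proceedings of SODA}, 2008.
\bibitem{kuboyama} T.~Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.
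\bibitem{slavik} P.~Slav\'ik. Improved performance of the greedy algorithm for partial cover. \emph{Information Processing Letters}, 64(5):251--254, 1997. See also ECCC report TR95-053.
\bibitem{wolsey} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4):385--393, 1982.
\end{thebibliography}

\end{document}
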